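\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\wt}{wt}

\newtheorem*{main}{Main theorem (upper bound on the prediction error)}
\newtheorem{theorem}{Theorem}
\newtheorem{consequence}{Consequence}
\newtheorem{lemma}{Lemma}

\title{Near-minimax learning of analytic functionals\\ of smooth densities from two-stage samples}
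\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distribution regression has been proposed as a way to learn statistics such as the entropy from labelled bags of samples. We ask whether the learned estimator can match the best estimators designed by hand. The inputs are $\beta$-H\"older densities on the $D$-dimensional torus, drawn from an arbitrary meta distribution. The target is an unknown functional that is analytic, with bounded gradient, near this class; entropy and mutual information qualify when the densities are bounded below. We analyse ridge regression on mean embeddings, with a Mat\'ern embedding kernel of sufficiently high order and a Cauchy, inverse multiquadric or suitably scaled Gaussian outer kernel. Given $l$ exactly labelled bags of $N$ points, its squared error on a new bag of $N$ points is, in probability, at most of order
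\[
N^{-1}+N^{-8\beta/(4\beta+D)}+l^{-2\beta/D},
\]
up to an arbitrarily small loss in the last two exponents. With bounded noisy labels the last term becomes $l^{-2\beta/(2\beta+D)}$. No method improves any of these exponents. For $\beta>D/4$, exact labels and $l=N^a$ with $a>D/(2\beta)$, the mean squared error outside an event of vanishing probability is asymptotically at most the average semiparametric efficiency bound. For $a<D/(2\beta)$ no method is uniformly $\sqrt N$-consistent. On the same class, kernel smoothers and all other local averages with label-independent weights converge only logarithmically in $l$.
\end{abstract}

\section{INTRODUCTION}

This paper concerns \emph{distribution regression} from two-stage samples: each input is a probability distribution, seen only through a bag of points drawn from it. Szab\'o, Gretton, P\'oczos and Sriperumbudur \cite{szabo15} proved the consistency of a simple method for this task, mean embedding based ridge regression (MERR). One of their motivations was statistical. Instead of deriving an estimator of a quantity such as the entropy, one could learn it from labelled bags. They supported the idea with an experiment on entropy.

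Informally, the problem is as follows. Densities $p_0,p_1,\dots,p_l$ are drawn independently from an unknown law, and $N$ points are sampled from each. Bags $1,\dots,l$ carry labels $y_i$, equal to $\psi(p_i)$ either exactly or in conditional mean. The functional $\psi$ is unknown, and we must predict $\psi(p_0)$ from bag $0$.

There is a demanding benchmark for this task. A statistician who \emph{knows} that $\psi$ is the entropy can estimate it with the smallest possible asymptotic variance once the density is bounded below and has smoothness $\beta>D/4$, where $D$ is the dimension. For rougher densities the benchmark rate is $N^{-8\beta/(4\beta+D)}$. Reaching these limits takes bias corrections built from the derivatives of $\psi$, and MERR is given none of them. Our aims are
\begin{enumerate}
\item to compare the learned estimator with this benchmark, without restricting the law of the $p_i$ within a smoothness class, and
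\item to find how many bags are needed to reach it, by MERR or by any other method.
\end{enumerate}
In short:
\begin{center}
\fbox{\begin{minipage}{0.72\linewidth}
Can an optimal estimator of a nonparametric functional be learned from labelled bags, and how many bags does it take?
\end{minipage}}
\end{center}

\textbf{Review of related work:} The rates of \cite{szabo15} build on the ridge regression theory of \cite{caponnetto}, and were sharpened in \cite{szabo16,fang,bachoc}. They require the target to lie in the reproducing kernel Hilbert space (RKHS), or in the range of a power of an operator determined by the kernel and the meta distribution. To our knowledge, no such source condition has been verified for the entropy over a H\"older class. These rates also concern prediction at an exactly known test distribution, so they do not address the benchmark above.

A second approach estimates the densities first. P\'oczos et al.\ \cite{poczos} apply a kernel smoother to the estimates and assume that the meta distribution has finite doubling dimension. Oliva et al.\ \cite{oliva} obtain polynomial rates without that assumption, for targets that are superpositions of radial basis functions. How MERR compares with the smoother of \cite{poczos} was left open in \cite{szabo15}.

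The estimation of a \emph{known} functional is classical \cite{levit,ink}. The elbow at $\beta=D/4$ and the rate below it go back to Bickel and Ritov \cite{bickel} and Birg\'e and Massart \cite{birge}. Optimal estimators use Taylor expansions and U-statistics \cite{laurent,kerkyacharian,robins}. The theory of \emph{learned} estimators has developed mostly for parametric simulation models \cite{roedder,deepsets}; see \cite{melnychuk} for debiased amortized inference on a specified semiparametric target.

Finally, holomorphic functions of infinitely many variables admit sparse polynomial approximations and can be learned at algebraic rates from exactly observed inputs \cite{cohen,adcock,reinhardt}. Our approximation step follows this idea. The inputs here, however, are empirical measures. They lie outside the domain of holomorphy, and for $\beta<D/2$ their noise cannot be treated as a small perturbation at the resolution we need.

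Our \textbf{contribution} is an answer to the boxed question for analytic functionals with bounded gradient, on H\"older densities on the torus. With the kernels of Section~\ref{sec:assumptions}, MERR attains the minimax exponents in both $l$ and $N$, up to an arbitrarily small loss, for every $\beta>0$. It needs no source condition and no bound on the dimension of the meta distribution. For $\beta>D/4$ it also reaches the efficient variance. The critical exponent $a$ in $l=N^a$ is then $D/(2\beta)$ for exact labels, where we allow an exceptional event of vanishing probability, and $1+D/(2\beta)$ for bounded noisy labels. On the same class, local averaging with label-independent weights, as in \cite{poczos}, needs $\exp(N^{\Omega(1)})$ bags for an error of order $N^{-1/2}$.

The main observation is that removing the bias of a polynomial in the Fourier coefficients of a density only merges frequencies. For a Mat\'ern kernel this barely increases our bound on the RKHS norm. The hypothesis space of MERR therefore contains a close approximation of a fully bias-corrected estimator, and training on finite bags makes MERR compete with it. We also use two older devices: summing a Taylor series after a change of variable (see \cite{barvinok}), and leave-one-out analysis \cite{forster,zhang}.

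\section{THE FUNCTIONAL LEARNING PROBLEM}\label{sec:problem}

\textbf{Notation:} The domain is the torus $\T=\R^D/\Z^D$. We identify a density with its measure and write $\|\cdot\|_s$ for the norm of $L^s(\T)$. A finite measure $x$ has Fourier coefficients $\tilde x(\omega)=\int e^{-2\pi i\omega\cdot u}\,\dd x(u)$, $\omega\in\Z^D$. For a finitely supported family $\nu=(\nu_\omega)$ of nonnegative integers, put $|\nu|=\sum_\omega\nu_\omega$ and $\tilde x^\nu=\prod_\omega\tilde x(\omega)^{\nu_\omega}$.

A kernel $k$ on $\T$ with RKHS $H$ embeds a probability measure $x$ as $\mu_x=\int k(\cdot,u)\,\dd x(u)\in H$. A second kernel $K$, with RKHS $\cH$, acts on the embeddings. We abbreviate $K(\mu_x,\mu_{x'})$ and $f(\mu_x)$ to $K(x,x')$ and $f(x)$.

\textbf{Learning from bags:} The pairs $(p_i,y_i)$, $i=0,\dots,l$, are i.i.d.\ from a meta distribution $\cM$. Given these pairs, $N$ independent points are drawn from each $p_i$, and $\hat x_i$ is their empirical measure. A prediction rule sees $(\hat x_i,y_i)_{i=1}^l$ and $\hat x_0$. The MERR prediction is
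\begin{equation}\label{eq:merr}
\boxed{\ \hat y=\hat f(\hat x_0),\qquad
\hat f=\argmin_{f\in\cH}\ \frac1l\sum_{i=1}^l\big[f(\hat x_i)-y_i\big]^2+\lambda\|f\|_{\cH}^2.\ }
\end{equation}

\textbf{Remarks:}
\begin{enumerate}
\item This is the algorithm of \cite{szabo15}, evaluated at a test bag of the same size as the training bags. It involves no density estimate, sample splitting or explicit debiasing.
\item We study the error $\hat y-\psi(p_0)$. Probabilities and expectations are over the training data, $p_0$ and the test bag jointly.
\end{enumerate}

\section{ASSUMPTIONS}\label{sec:assumptions}

Fix $\beta,r,M,\theta>0$ and $0\le p_{\min}<1<L$.
\begin{itemize}
\item \emph{Inputs.} $\cP$ is the set of probability densities $p\ge p_{\min}$ on $\T$ with H\"older norm $\|p\|_{C^\beta}\le L$. It is convex and contains the constant density $1$.

\item \emph{Target.} Let $\cU$ be the set of continuous complex functions $z$ with $\inf_{p\in\cP}\|z-p\|_\infty<r$. The functional $\psi$ is holomorphic on $\cU$ with respect to the supremum norm, and real on real functions. For $z\in\cU$ and continuous $g$,
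\begin{equation}\label{eq:class}
|\psi(z)|\le M,\qquad |\psi'(z)[g]|\le M\|g\|_1 .
\end{equation}

\item \emph{Labels.} Under $\cM$ we have $p\in\cP$, $|y|\le M$ and $\E[y\mid p]=\psi(p)$ for some such $\psi$. We then call $\cM$ \emph{admissible}. The labels are \emph{exact} if $y=\psi(p)$.

\item \emph{Embedding kernel.} $k$ is the periodic Mat\'ern kernel of order $\tau$,
\[
k(u,u')=\sum_{\omega\in\Z^D}\kappa_\omega e^{2\pi i\omega\cdot(u-u')},\qquad
\kappa_\omega=\big(1+\theta^2|\omega|^2/\tau\big)^{-\tau}.
\]

\item \emph{Regularization and outer kernel.} For a tuning parameter $J\ge3$ we set
\[
\lambda=J^{-2\tau/D}.
\]
Let $K_\gamma(x,x')=\exp(-\gamma\|\mu_x-\mu_{x'}\|_H^2)$. Either $K=K_{\log J}$, or $K=\int_0^\infty K_\gamma\,w(\gamma)\,\dd\gamma$ for a fixed integrable $w\ge0$ with $c_1e^{-c_2\gamma}\le w(\gamma)\le c_3e^{-c_4\gamma}$ for $\gamma\ge1$, where $c_1,\dots,c_4>0$.
\end{itemize}

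\textbf{Discussion of the assumptions:}
\begin{enumerate}
\item Let $p_{\min}>0$, with $r$ small and $M$ large. The class contains $\int F(p)$ for any given $F$ that is holomorphic on the right half-plane and real on the positive axis. This covers the Shannon and Tsallis entropies and, after taking a logarithm, the R\'enyi entropies. It covers mutual information, because marginalization contracts both $L^1$ and $L^\infty$. It also contains nonlocal functionals, such as $\int g\,\dd p^{\otimes m}$ for bounded measurable $g$.

\item By \eqref{eq:class}, $\psi'(p)[g]=\int\varphi_p\,g$ for a real function $\varphi_p$ with $\|\varphi_p\|_\infty\le M$. Put
\[
V(p)=\Var_{u\sim p}\varphi_p(u),\qquad \bar V=\E\,V(p_0).
\]
When $p$ satisfies the constraints defining $\cP$ strictly, $V(p)/N$ is the semiparametric efficiency bound for estimating a known $\psi$ \cite[Ch.~25]{vdv}. For the entropy, $V(p)=\Var_{u\sim p}\log p(u)$.

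\item The Cauchy and inverse multiquadric kernels of \cite[Table~1]{szabo15} are allowed with any fixed bandwidth $\vartheta$. Their mixing densities are $\vartheta^2e^{-\vartheta^2\gamma}$ and $(\pi\gamma)^{-1/2}e^{-\vartheta^2\gamma}$. The Gaussian kernel of \cite{christmann} is allowed with a bandwidth of order $(\log J)^{-1/2}$.

\item The law of $p$ on the infinite-dimensional set $\cP$ is arbitrary, and $\psi$ need not belong to $\cH$.
\end{enumerate}

Constants $C,c>0$ may change from line to line. They may depend on $D$, on the fixed quantities above, on an accuracy parameter $\eps$ and, unless stated otherwise, on $\tau$. They never depend on $l$, $N$, $J$, $\psi$ or $\cM$.

\section{ERROR BOUNDS, OPTIMALITY, EFFICIENCY}\label{sec:results}

We first state the upper and lower bounds and their consequences. We then reduce the upper bound to four lemmas. The lemmas and the lower bounds are proved in the supplementary material.

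The parameter $J$ acts as a number of degrees of freedom. Learning them requires slightly more than $J$ bags, and they resolve $\psi$ to a squared error of about $J^{-2\beta/D}$. Write $\bar y$ for the prediction $\hat y$ clipped to $[-M,M]$.

\begin{main}
Under the assumptions of Section~\ref{sec:assumptions}, for every $\eps\in(0,1)$ there is a $\tau_0$ with the following property. For each $\tau\ge\tau_0$ there are $C,c>0$ such that, with
\[
\cR=\frac{\bar V+C\min(N,J)^{-c}}{N}+CN^{-\frac{8\beta}{4\beta+D}+\eps}+CJ^{-\frac{2\beta}{D}+\eps},
\qquad q=\frac{CJ^{1+\eps}}{l},
\]
the following statements hold for all $l,N\ge1$, all $J\ge3$ and all admissible $\cM$.
\begin{enumerate}
\item[(a)] $\E[\bar y-\psi(p_0)]^2\le\cR+q$.
\item[(b)] If the labels are exact and $q<1$, there is an event $\cA$ with $\Pr(\cA)\ge1-\sqrt q$ and
\[
\E\big[(\hat y-\psi(p_0))^2\,\mathbf 1_{\cA}\big]\le(1-\sqrt q)^{-2}\,\cR .
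\]
\end{enumerate}
\end{main}

\begin{theorem}[Lower bound for all methods]\label{thm:lower}
For every $\eps>0$ there is a $c>0$ with the following property. For all $l,N\ge1$ and every prediction rule $\check y$, some admissible $\cM$ with exact labels satisfies
\[
\Pr\Big\{[\check y-\psi(p_0)]^2\ge c\Big(N^{-1}+N^{-\frac{8\beta}{4\beta+D}}+l^{-\frac{2\beta}{D}-\eps}\Big)\Big\}\ge\frac14 .
\]
If noisy labels are allowed, the last term can be replaced by $l^{-\frac{2\beta}{2\beta+D}-\eps}$. The terms in $l$ remain even if the rule is given $p_0,\dots,p_l$.
\end{theorem}

The two terms in $N$ come from the classical constructions \cite{bickel,birge}. To match the theorem, take $J=l^{1-\eps}$ in (b), which gives $q=Cl^{-\eps^2}$, and $J=l^{D/(2\beta+D)}$ in (a). Taking $\eps$ small yields the next two statements.

\begin{consequence}[Minimax exponents]\label{con:rates}
Let $\beta>0$ and $l\to\infty$. For sufficiently large $\tau$, MERR attains the rates in Table~\ref{tab:rates} uniformly over admissible $\cM$, up to any prescribed positive loss in the last two exponents. The rate holds in probability for exact labels, and in mean square after clipping for noisy labels. No method attains a better exponent.
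\end{consequence}

\begin{consequence}[Number of bags needed for efficiency]\label{con:eff}
Let $\beta>D/4$, $l=\lceil N^a\rceil$ and $N\to\infty$, and let $a^*$ be as in Table~\ref{tab:rates}. If $a>a^*$, then for sufficiently large $\tau$ and $J$ as above, uniformly over admissible $\cM$,
\begin{align*}
\text{exact labels:}&\quad N\,\E\big[(\hat y-\psi(p_0))^2\mathbf 1_{\cA}\big]\le\bar V+o(1),\quad \Pr(\cA)\to1;\\
\text{noisy labels:}&\quad N\,\E[\bar y-\psi(p_0)]^2\le\bar V+o(1).
\end{align*}
If $a<a^*$, no method has error $O_{\Pr}(N^{-1/2})$ uniformly over the corresponding class.
\end{consequence}

\begin{table}[t]
\centering
\caption{Minimax rates of the squared error, up to an arbitrarily small loss in the last two exponents, and the critical exponent in $l=N^a$ when $\beta>D/4$.}\label{tab:rates}
\medskip
\begin{tabular}{lcc}
\toprule
Labels & Rate & Critical exponent $a^*$\\ \midrule
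exact & $N^{-1}+N^{-8\beta/(4\beta+D)}+l^{-2\beta/D}$ & $D/(2\beta)$\\
noisy & $N^{-1}+N^{-8\beta/(4\beta+D)}+l^{-2\beta/(2\beta+D)}$ & $1+D/(2\beta)$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Note:} With exact labels, efficiency takes fewer than $N^2$ bags when $\beta>D/4$, and fewer than $N$ when $\beta>D/2$. The event $\cA$ in (b) accounts for rare test inputs that resemble nothing in the training set. A particular $\cM$ may allow a risk below $\bar V/N$, for instance if it sits on a single density. Consequence~\ref{con:eff} says that MERR is asymptotically never worse than an efficient estimator that knows $\psi$.

We next compare MERR with local averaging. Call $\check y=\sum_{i=1}^l\alpha_iy_i$ a \emph{local average} if $\alpha_i\ge0$, $\sum_i\alpha_i\le1$, and the weights depend on the bags, or even on the densities, but not on the labels. Nearest neighbour rules and the smoother of \cite{poczos} have this form whenever their tuning does not use the labels.

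\begin{theorem}[Lower bound for local averages]\label{thm:local}
For all $l\ge2$, $N\ge1$ and every local average $\check y$, some admissible $\cM$ with exact labels and linear $\psi$ satisfies
$\Pr\{|\check y-\psi(p_0)|\ge c(\log l)^{-\beta-3}\}\ge1/4$.
\end{theorem}

\textbf{Proof of the main theorem:} Throughout, $\tau\ge\max(2D+4,16\theta^2)$ and
\[
\eta=\min\{\eps/3,\ \eps D/(4\beta),\ 4\beta/D\}.
\]

$\bullet$ \textbf{Reduction to one comparison function.} The first lemma compares MERR with any fixed $f\in\cH$, with leading constant one.

\begin{lemma}\label{lem:loo}
Let $\Psi$ be a feature map of $K$ into a complex Hilbert space. Let $E$ be a finite-dimensional subspace with $\dist(\Psi(x),E)^2\le C_0\lambda$ for every probability measure $x$. Then there is a random variable $h\in[0,1)$ with $\E h\le(\dim E+2C_0)/l$ such that, for every $f\in\cH$,
\[
\E\big[(1-h)^2(\hat y-y_0)^2\big]\le\E[f(\hat x_0)-y_0]^2+\lambda\|f\|_{\cH}^2 .
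\]
\end{lemma}

$\bullet$ \textbf{Counting the degrees of freedom.}

\begin{lemma}\label{lem:dim}
The hypothesis of Lemma~\ref{lem:loo} holds with $C_0\le C$ and $\dim E\le CJ^{2\tau/(2\tau-D-2)}$.
\end{lemma}

$\bullet$ \textbf{A near-optimal estimator that is a sparse polynomial.} This is the central step.

\begin{lemma}\label{lem:poly}
There are $n_0,C,c$, independent of $\tau$, with the following property. If $n\ge n_0$ is an integer and $2^n\le N^{4/(4\beta+D)}$, then for each $\psi$ there is a polynomial $U(x)=\sum_\nu U_\nu\tilde x^\nu$ such that:
\begin{enumerate}
\item[(i)] for every $p\in\cP$, the empirical measure $\hat x$ of $N$ independent points from $p$ satisfies
\[
\E|U(\hat x)-\psi(p)|^2\le\frac{V(p)+C2^{-cn}}{N}+C2^{-2\beta n}+CN^{-\frac{8\beta}{4\beta+D}+3\eta};
\]
\item[(ii)] $\sum_\nu|U_\nu|\le C^n$, and whenever $U_\nu\ne0$,
\[
|\nu|\le Cn,\qquad \prod_\omega\kappa_\omega^{-\nu_\omega/2}\le2^{\tau(1+\eta)n+\tau}e^{C\sqrt\tau\,n}.
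\]
\end{enumerate}
\end{lemma}

$\bullet$ \textbf{Moving the polynomial into the RKHS.}

\begin{lemma}\label{lem:rkhs}
Let $U$ be as in Lemma~\ref{lem:poly}, with $2^{D(1+2\eta)n}\le J$. If $\tau$ exceeds a threshold independent of $n$, $N$, $J$ and $\psi$, there is an $f\in\cH$ with
\[
\sup_x|f(x)-\operatorname{Re}U(x)|\le J^{-1-\beta/D},\qquad \lambda\|f\|_{\cH}^2\le CJ^{-2\beta/D},
\]
where the supremum is over probability measures.
\end{lemma}

$\bullet$ \textbf{Combining the bounds.} For large $\tau$, Lemmas~\ref{lem:loo} and~\ref{lem:dim} give $\E h\le CJ^{1+\eps}/l$. Choose the constant in $q$ so that $\max(1,8M^2)\,\E h\le q$.

Let $n$ be the largest integer with $2^{D(1+2\eta)n}\le J$ and $2^n\le N^{4/(4\beta+D)}$. By the choice of $\eta$,
\[
2^{-2\beta n}\le CJ^{-2\beta/D+\eps}+CN^{-8\beta/(4\beta+D)}.
\]
If $n\ge n_0$, take $f$ from Lemma~\ref{lem:rkhs}. Lemma~\ref{lem:poly}(i), the bound $\bar V\le M^2$ and the inequality $(s+t)^2\le(1+1/J)s^2+(1+J)t^2$ give
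\begin{equation}\label{eq:comparison}
\E[f(\hat x_0)-\psi(p_0)]^2+\lambda\|f\|_{\cH}^2\le\cR .
\end{equation}
If $n<n_0$, then $N$ or $J$ is bounded by a constant, and \eqref{eq:comparison} holds with $f=0$ after enlarging $C$.

Put $\sigma^2=\E[y_0-\psi(p_0)]^2$. The noise $y_0-\psi(p_0)$ has mean zero given $p_0$, $\hat x_0$ and the training data. Lemma~\ref{lem:loo} and \eqref{eq:comparison} therefore give
\[
\E\big[(1-h)^2(\hat y-y_0)^2\big]\le\sigma^2+\cR .
\]
For (a), use $|\bar y-y_0|\le\min(|\hat y-y_0|,2M)$ and $1\le(1-h)^2+2h$ to obtain
\[
\sigma^2+\E[\bar y-\psi(p_0)]^2=\E(\bar y-y_0)^2\le\sigma^2+\cR+8M^2\,\E h .
\]
For (b) we have $\sigma=0$. Take $\cA=\{h\le\sqrt q\}$ and apply Markov's inequality. \qed

\section{CONCLUSION}

For analytic functionals with bounded gradient, on H\"older densities on the torus, ridge regression on mean embeddings learns near-minimax estimators from polynomially many bags. For $\beta>D/4$ it reaches the efficient variance in the sense of Consequence~\ref{con:eff}, and its critical exponent for the number of bags is the best possible. This gives a theoretical basis for the statistical use of distribution regression proposed in \cite{szabo15}, and separates it sharply from local averaging.

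Some questions remain. The order $\tau$ must exceed a threshold that depends on the class and on $\eps$, and we have not optimized it. The proof does not cover a Gaussian embedding kernel, or a Gaussian outer kernel of fixed bandwidth. We do not know what happens at $a=a^*$. It would also be interesting to treat the entropy of densities that may vanish, where analyticity fails, and test bags whose size differs from that of the training bags.

\begin{thebibliography}{99}\small
\bibitem{szabo15} Z.~Szab\'o, A.~Gretton, B.~P\'oczos, B.~Sriperumbudur. Two-stage sampled learning theory on distributions. \emph{AISTATS}, 2015. arXiv:1402.1754.
\bibitem{caponnetto} A.~Caponnetto, E.~De~Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.} 7, 2007.
\bibitem{szabo16} Z.~Szab\'o, B.~Sriperumbudur, B.~P\'oczos, A.~Gretton. Learning theory for distribution regression. \emph{J. Mach. Learn. Res.} 17, 2016.
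\bibitem{fang} Z.~Fang, Z.-C.~Guo, D.-X.~Zhou. Optimal learning rates for distribution regression. \emph{J. Complexity} 56, 2020.
\bibitem{bachoc} F.~Bachoc, L.~B\'ethune, A.~Gonz\'alez-Sanz, J.-M.~Loubes. Improved learning theory for kernel distribution regression with two-stage sampling. arXiv:2308.14335.
\bibitem{poczos} B.~P\'oczos, A.~Rinaldo, A.~Singh, L.~Wasserman. Distribution-free distribution regression. \emph{AISTATS}, 2013.
\bibitem{oliva} J.~Oliva, W.~Neiswanger, B.~P\'oczos, J.~Schneider, E.~Xing. Fast distribution to real regression. \emph{AISTATS}, 2014.
\bibitem{levit} B.~Levit. Asymptotically efficient estimation of nonlinear functionals. \emph{Problems Inform. Transmission} 14, 1978.
\bibitem{ink} I.~Ibragimov, A.~Nemirovskii, R.~Khas'minskii. Some problems on nonparametric estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 31, 1986.
\bibitem{bickel} P.~Bickel, Y.~Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50, 1988.
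\bibitem{birge} L.~Birg\'e, P.~Massart. Estimation of integral functionals of a density. \emph{Ann. Statist.} 23, 1995.
\bibitem{laurent} B.~Laurent. Efficient estimation of integral functionals of a density. \emph{Ann. Statist.} 24, 1996.
\bibitem{kerkyacharian} G.~Kerkyacharian, D.~Picard. Estimating nonquadratic functionals of a density using Haar wavelets. \emph{Ann. Statist.} 24, 1996.
\bibitem{robins} J.~Robins, L.~Li, E.~Tchetgen, A.~van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 2008.
\bibitem{roedder} A.~R\"odder, M.~Hentschel, S.~Engelke. Theoretical guarantees for neural estimators in parametric statistics. arXiv:2506.18508.
\bibitem{deepsets} Neural estimation with Deep Sets: sample-size transfer and statistical efficiency. Preprint, arXiv:2612.21119.
\bibitem{melnychuk} V.~Melnychuk, E.~Javurek, S.~Feuerriegel. Debiased prior-data fitted networks for amortized Bayesian semi-parametric inference. arXiv:2610.28314.
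\bibitem{cohen} A.~Cohen, R.~DeVore, C.~Schwab. Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDE's. \emph{Anal. Appl.} 9, 2011.
\bibitem{adcock} B.~Adcock, S.~Brugiapaglia, C.~Webster. \emph{Sparse Polynomial Approximation of High-Dimensional Functions}. SIAM, 2022.
\bibitem{reinhardt} N.~Reinhardt, S.~Wang, J.~Zech. Statistical learning theory for neural operators. Preprint, 2024.
\bibitem{barvinok} A.~Barvinok. \emph{Combinatorics and Complexity of Partition Functions}. Springer, 2016.
\bibitem{forster} J.~Forster, M.~Warmuth. Relative expected instantaneous loss bounds. \emph{J. Comput. System Sci.} 64, 2002.
\bibitem{zhang} T.~Zhang. Leave-one-out bounds for kernel methods. \emph{Neural Comput.} 15, 2003.
\bibitem{vdv} A.~van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{christmann} A.~Christmann, I.~Steinwart. Universal kernels on non-standard input spaces. \emph{NIPS}, 2010.
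\end{thebibliography}

\appendix
\section{SUPPLEMENTARY MATERIAL}

Sections~\ref{app:loo}--\ref{app:rkhs} prove the four lemmas. Sections~\ref{app:lower} and~\ref{app:local} prove the lower bounds.

\subsection{Proof of the Leave-One-Out Bound (Lemma~\ref{lem:loo})}\label{app:loo}

Let $G$ be the Gram matrix of $\hat x_0,\dots,\hat x_l$. Put $S=G(G+l\lambda I)^{-1}$ and $h=S_{00}\in[0,1)$. The minimizer of
\[
\sum_{i=0}^l[f(\hat x_i)-y_i]^2+l\lambda\|f\|_{\cH}^2
\]
has fitted values $S\mathbf y$, where $\mathbf y=(y_0,\dots,y_l)$. If $y_0$ is replaced by $\hat y$, the minimizer becomes $\hat f$. Hence $\hat y=(S\mathbf y)_0+h(\hat y-y_0)$, that is,
\[
(S\mathbf y)_0-y_0=(1-h)(\hat y-y_0).
\]
By minimality, $|S\mathbf y-\mathbf y|^2\le\sum_{i=0}^l[f(\hat x_i)-y_i]^2+l\lambda\|f\|_{\cH}^2$ for every $f$. Taking expectations and using exchangeability of the $l+1$ pairs gives the stated inequality.

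Split $G=G_E+G_\perp$ according to the components of the features in $E$ and in $E^\perp$. The first matrix has rank at most $\dim E$, and the second has trace at most $(l+1)C_0\lambda$. By Weyl's inequalities, the eigenvalues of $G$ other than the largest $\dim E$ sum to at most $(l+1)C_0\lambda$. Thus $\tr S\le\dim E+2C_0$. Exchangeability gives $\E h=\E\tr S/(l+1)$. \qed

\subsection{Proof of the Dimension Bound (Lemma~\ref{lem:dim})}\label{app:dim}

We have $\langle\mu_x,\mu_{x'}\rangle_H=\sum_\omega\kappa_\omega\tilde x(\omega)\overline{\tilde x'(\omega)}$. Expanding the exponential gives
\begin{equation}\label{eq:features}
K_\gamma(x,x')=\sum_\nu\Psi_{\gamma,\nu}(x)\overline{\Psi_{\gamma,\nu}(x')},\qquad
\Psi_{\gamma,\nu}(x)=e^{-\gamma\|\mu_x\|_H^2}\,\tilde x^\nu\prod_\omega\Big(\frac{(2\gamma\kappa_\omega)^{\nu_\omega}}{\nu_\omega!}\Big)^{1/2}.
\end{equation}
Put $\Lambda=\log J\ge1$. Let $w$ denote the mixing measure of $K$, which is a point mass at $\Lambda$ in the Gaussian case. Then $\Psi=(\Psi_{\gamma,\nu})$ is a feature map into $L^2(w;\ell^2)$. For fixed $\gamma$ and $x$, the numbers $|\Psi_{\gamma,\nu}(x)|^2$ form the joint law of independent Poisson variables $\nu_\omega$ with means $2\gamma\kappa_\omega|\tilde x(\omega)|^2\le2\gamma\kappa_\omega$.

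We approximate $\Psi(x)$ in four steps, each with squared error at most $C\lambda$. Note that $\log(1/\lambda)$ is a constant multiple of $\Lambda$.
\begin{enumerate}
\item Discard $\gamma>\Gamma$, where $\Gamma\ge\Lambda$ is a large constant multiple of $\Lambda$. This uses the exponential tail of $w$.

\item Discard $|\nu|>C\Lambda$. This uses the tail of the Poisson variable $|\nu|$, whose mean is $O(\Lambda)$.

\item Let $b=D/(2\tau-1)$, so that $\sum_\omega\kappa_\omega^b<\infty$ and $b/(1-b)=D/(2\tau-D-1)$. Fix $s>1$ with $sb/(1-b)<D/(2\tau-D-2)$. Choose $\Omega\ge1$, independent of $J$, such that
\[
\exp\Big(2\Gamma\sum_{|\omega|>\Omega}\kappa_\omega^b\Big)\le\lambda^{1-s}.
\]
Put $\pi_\nu=\prod_{|\omega|>\Omega}\kappa_\omega^{\nu_\omega}$, and discard all $\nu$ with $\pi_\nu<\lambda^{s/(1-b)}$. By Markov's inequality and the Poisson generating function, these have total probability at most $\lambda^s\,\E\pi_\nu^{-(1-b)}\le\lambda$.

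\item In the remaining coordinates, replace $e^{-\gamma\|\mu_x\|_H^2}$ by its Taylor polynomial of degree $C\Lambda$. Since $\gamma\|\mu_x\|_H^2=O(\Lambda)$, the relative error is at most $\sqrt\lambda$ when $C$ is large.
\end{enumerate}
The result lies in the span $E$ of the vectors $\gamma^{i+|\nu|/2}\mathbf 1_{\{\gamma\le\Gamma\}}\mathbf e_\nu$, where $0\le i\le C\Lambda$, $\nu$ is retained, and $(\mathbf e_\nu)$ is the standard basis of $\ell^2$. There are at most $(C\Lambda)^C$ choices of $i$ and $(\nu_\omega)_{|\omega|\le\Omega}$. Summing $\pi_\nu^b$ over all $(\nu_\omega)_{|\omega|>\Omega}$ shows that the number of retained choices of the latter is at most
\[
\lambda^{-sb/(1-b)}\prod_{|\omega|>\Omega}(1-\kappa_\omega^b)^{-1}\le C\lambda^{-sb/(1-b)}.
\]
Hence $\dim E\le C\lambda^{-D/(2\tau-D-2)}=CJ^{2\tau/(2\tau-D-2)}$. \qed

\subsection{Proof of the Bounds on the Polynomial Estimator (Lemma~\ref{lem:poly})}\label{app:poly}

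No constant in this section depends on $\tau$.

\subsubsection{Derivatives of $\psi$}

Let $z$ be within $r/2$ of $\cP$ in supremum norm. Apply Cauchy's estimate to $\psi'(z+\sum_{t=2}^m\zeta_tg_t)[g_1]$ on the polydisc $|\zeta_t|\le r/(2m\|g_t\|_\infty)$. By \eqref{eq:class},
\begin{equation}\label{eq:d1}
|\psi^{(m)}(z)[g_1,\dots,g_m]|\le(Cm)^m\|g_1\|_1\prod_{t\ge2}\|g_t\|_\infty .
\end{equation}
For $m\ge2$ we also have
\begin{equation}\label{eq:d2}
|\psi^{(m)}(z)[g_1,\dots,g_m]|\le(Cm)^m\|g_1\|_2\|g_2\|_2\prod_{t\ge3}\|g_t\|_\infty .
\end{equation}
To see this, put $a_t=|g_t|+\delta$ with $\delta>0$, and replace $g_1,g_2$ by $g_1a_1^{1-2\zeta}$, $g_2a_2^{2\zeta-1}$. The form is symmetric. So, apart from the factor $(Cm)^m\prod_{t\ge3}\|g_t\|_\infty$, \eqref{eq:d1} bounds it by $\|a_1\|_2^2$ on $\operatorname{Re}\zeta=0$ and by $\|a_2\|_2^2$ on $\operatorname{Re}\zeta=1$. Apply the three lines theorem at $\zeta=1/2$ and let $\delta\to0$.

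\subsubsection{The approximating polynomial}

Fix a smooth even $\chi:\R^D\to[0,1]$ equal to $1$ for $|\omega|\le1$ and to $0$ for $|\omega|\ge2$. Let
\[
S_jx(u)=\sum_\omega\chi(2^{-j}\omega)\,\tilde x(\omega)\,e^{2\pi i\omega\cdot u}=(\chi_j*x)(u).
\]
Here $\chi_j$ is the periodization of a Schwartz function dilated to scale $2^{-j}$, with integral one and vanishing higher moments. This gives the standard bounds
\[
\|\chi_j\|_1\le C,\qquad\|\chi_j\|_\infty\le C2^{Dj},\qquad\|p-S_jp\|_\infty\le C2^{-\beta j}\quad(p\in\cP).
\]
Put $\beta'=\beta/(1+\eta)$. Given $j_0\ge1$, let $\Delta_{j_0}x=S_{j_0}x-\tilde x(0)$ and $\Delta_j=S_j-S_{j-1}$ for $j>j_0$. Since $\beta'<\beta$, we can fix $j_0$ such that
\begin{equation}\label{eq:j0}
\|p-S_{j_0}p\|_\infty+\sum_{j>j_0}2^{\beta'j}\|\Delta_jp\|_\infty\le r/4\qquad(p\in\cP).
\end{equation}

Choose $\delta\in(0,1]$ with $\delta\|\Delta_{j_0}p\|_\infty\le r/4$ on $\cP$. Take a Riemann map of the unit disc onto the complex $\delta$-neighbourhood of $[0,1]$ that fixes $0$, and multiply its argument by the preimage of $1$. The result is a holomorphic function $\Phi_{j_0}$ on a disc of radius greater than one. Its values lie within $\delta$ of $[0,1]$, and $\Phi_{j_0}(0)=0$, $\Phi_{j_0}(1)=1$.

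Fix a positive integer $A$ such that $\rho=2^{\beta'/A}$ is smaller than the radius of this disc. Put $\Phi_j(\zeta)=\zeta^{Aj}$ for $j>j_0$, take $n_0>j_0$, and define
\[
x_\zeta=1+\sum_{j=j_0}^n\Phi_j(\zeta)\,\Delta_jx .
\]
For $p\in\cP$, the function $p_\zeta$ equals $1$ at $\zeta=0$ and $S_np$ at $\zeta=1$. For $|\zeta|\le\rho$, let $t\in[0,1]$ be nearest to $\Phi_{j_0}(\zeta)$. By \eqref{eq:j0} and the choice of $\delta$, $p_\zeta$ is within $r/2$ of $1+t(p-1)\in\cP$. Thus \eqref{eq:d1} and \eqref{eq:d2} apply at $z=p_\zeta$.

For $F$ holomorphic near $0$, let $T_i[F]$ be the sum of its Taylor coefficients of orders $0,\dots,i$, with $T_i=0$ for $i<0$. If $F$ is holomorphic on $|\zeta|\le\rho$ and bounded there by $F^*$, Cauchy's estimate gives
\begin{equation}\label{eq:T}
|T_i[F]|\le CF^*,\qquad|T_i[F]-F(1)|\le C\rho^{-i}F^*,\qquad T_i[\zeta^sF]=T_{i-s}[F].
\end{equation}
Put $d=\lceil A(1+\eta)n\rceil$ and
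\[
Q(x)=T_d\big[\zeta\mapsto\psi(x_\zeta)\big].
\]
This is defined for every finite measure $x$, because $x_\zeta$ is close to $1$ for small $\zeta$. Taylor expansion of $\psi$ at $1$ gives
\begin{equation}\label{eq:Q}
Q(x)=\sum_{m=0}^d\frac1{m!}\sum_{\bj\in\{j_0,\dots,n\}^m}T_d\Big[\prod_t\Phi_{j_t}\Big]\,\psi^{(m)}(1)[\Delta_{j_1}x,\dots,\Delta_{j_m}x].
\end{equation}
So $Q$ is a polynomial of degree at most $d$ in finitely many Fourier coefficients. Write $|\bj|$ for the sum of those $j_t$ that exceed $j_0$. By the last identity in \eqref{eq:T}, only tuples with
\begin{equation}\label{eq:cross}
|\bj|\le d/A\le(1+\eta)n+1
\end{equation}
contribute. By \eqref{eq:T} and \eqref{eq:class},
\begin{equation}\label{eq:bias}
|Q(p)-\psi(p)|\le C\rho^{-d}+M\|S_np-p\|_1\le C2^{-\beta n}.
\end{equation}

\subsubsection{Removing the bias, and proof of (ii)}

We have $n,d\le C\log N$, and $d\le N/2$ if $n_0$ is large. Write $(N)_m=N(N-1)\cdots(N-m+1)$. For sample points $u_1,\dots,u_N$, M\"obius inversion over the partitions $\Pi$ of $\{1,\dots,m\}$ gives
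\begin{equation}\label{eq:mobius}
\frac1{(N)_m}\sum_{i_1,\dots,i_m\text{ distinct}}\ \prod_{t=1}^me^{-2\pi i\omega_t\cdot u_{i_t}}
=\frac1{(N)_m}\sum_\Pi\prod_{I\in\Pi}(-1)^{|I|-1}(|I|-1)!\;N\,\tilde x\Big(\sum_{t\in I}\omega_t\Big),
\end{equation}
where $x=\hat x$ is their empirical measure. Expand \eqref{eq:Q} into monomials $\prod_t\tilde x(\omega_t)$, and define $U(x)$ by replacing each of them with the right side of \eqref{eq:mobius}. Then $U(\hat x)$ is the U-statistic with mean $Q(p)$.

A contributing tuple in \eqref{eq:Q} has $\sum_tj_t\le j_0d+|\bj|\le Cn$, so there are at most $C^n$ such tuples. Each yields at most $C^n$ monomials, because $|\omega_t|\le2^{j_t+1}$. By \eqref{eq:d1}, \eqref{eq:T} and $|\Phi_{j_0}|\le2$, each coefficient has modulus at most $C^{m+1}$. The moduli of the coefficients in \eqref{eq:mobius} sum to
\[
\frac{N(N+1)\cdots(N+m-1)}{(N)_m}\le3^m .
\]
Hence $\sum_\nu|U_\nu|\le C^n$, and $U$ has degree at most $d\le Cn$.

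The weight $\wt(\omega)=(1+\theta|\omega|/\sqrt\tau)^\tau$ satisfies
\[
\kappa_\omega^{-1/2}\le\wt(\omega),\qquad\wt(\omega+\omega')\le\wt(\omega)\wt(\omega').
\]
Therefore every monomial $\tilde x^\nu$ on the right side of \eqref{eq:mobius} has $\prod_\omega\kappa_\omega^{-\nu_\omega/2}\le\prod_t\wt(\omega_t)$. A factor with $j_t=j_0$ is at most $\exp(\sqrt\tau\,\theta2^{j_0+1})$, and there are at most $d$ such factors. Since $\sqrt\tau\ge4\theta$, every other factor is at most $(1+2^{j_t-1})^\tau\le2^{\tau j_t}$. Together with \eqref{eq:cross}, this proves (ii).

\subsubsection{The variance, and proof of (i)}

Substitute $\delta_u=p+(\delta_u-p)$ in each argument of the multilinear forms in \eqref{eq:Q}. This gives the Hoeffding decomposition
\[
U(\hat x)-Q(p)=\sum_{m=1}^d\frac1{m!\,(N)_m}\sum_{i_1,\dots,i_m\text{ distinct}}Q^{(m)}(p)[\delta_{u_{i_1}}-p,\dots,\delta_{u_{i_m}}-p].
\]
Summands with different sets of indices are orthogonal. Let $\xi_1,\xi_2,\dots$ be independent copies of $\hat x-p$. Multilinearity and orthogonality give
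\[
\E|Q^{(m)}(p)[\xi_1,\dots,\xi_m]|^2=N^{-m}\,\E|Q^{(m)}(p)[\delta_{u_1}-p,\dots,\delta_{u_m}-p]|^2,
\]
and therefore
\begin{equation}\label{eq:var}
\E|U(\hat x)-Q(p)|^2=\sum_{m=1}^d\frac{N^m}{m!\,(N)_m}\,\E|Q^{(m)}(p)[\xi_1,\dots,\xi_m]|^2 .
\end{equation}
The prefactor equals $1$ for $m=1$ and is at most $2^m$ in general. Differentiating the definition of $Q$ gives
\begin{gather*}
Q^{(m)}(p)[\xi_1,\dots,\xi_m]=\sum_{\bj}B_{\bj}(\Delta_{j_1}\xi_1,\dots,\Delta_{j_m}\xi_m),\\
B_{\bj}(g_1,\dots,g_m)=T_d\Big[\prod_t\Phi_{j_t}(\zeta)\cdot\psi^{(m)}(p_\zeta)[g_1,\dots,g_m]\Big].
\end{gather*}
Use \eqref{eq:T} to remove the factor $\zeta^{A|\bj|}$. This shows that $B_{\bj}$ vanishes unless \eqref{eq:cross} holds. It also shows that, for $m\ge2$, $B_{\bj}$ is a symmetric form obeying \eqref{eq:d2} with a larger $C$.

\emph{The term $m=1$.} We have $d-Aj\ge A\eta n$ for $j\le n$, and $\|\Delta_j(\delta_u-p)\|_1\le C$. By \eqref{eq:T}, and then by \eqref{eq:d1} with $m=2$, uniformly in $u$,
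\begin{align*}
Q'(p)[\delta_u-p]&=\psi'(S_np)[S_n(\delta_u-p)]+O(n2^{-\beta'\eta n})\\
&=S_n\varphi_p(u)-\int(S_n\varphi_p)\,p+O(2^{-cn}).
\end{align*}
Let $\varphi=\varphi_p-\int\varphi_p\,p$. Since $S_n$ preserves constants, the main term has $L^2(p)$ norm at most $\|\sqrt p\,S_n\varphi\|_2$. The functions $\sqrt p$ are uniformly H\"older continuous, so
\[
\big|\sqrt{p(u)}\,S_n\varphi(u)-S_n(\sqrt p\,\varphi)(u)\big|\le2M\int|\chi_n(v)|\,\big|\sqrt{p(u)}-\sqrt{p(u-v)}\big|\,\dd v\le C2^{-cn}.
\]
Moreover $\|S_n(\sqrt p\,\varphi)\|_2\le\|\sqrt p\,\varphi\|_2=\sqrt{V(p)}$. The first term of \eqref{eq:var} is thus at most $(V(p)+C2^{-cn})/N$.

\emph{The terms $m\ge2$.} Fix $\bj$ satisfying \eqref{eq:cross}, ordered so that $j_1\ge\dots\ge j_m$. Put $b_t=2^{Dj_t}$ and $v_t=b_t/N$. We use three bounds.
\begin{itemize}
\item A linear functional of norm one on $L^2$, applied to $\Delta_{j_1}\xi_1$, has second moment at most $L/N$. This holds because $p\le L$ and $\Delta_{j_1}$ is a self-adjoint contraction of $L^2$.
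\item By Parseval's identity, $\E\|\Delta_{j_2}\xi_2\|_2^2\le Cv_2$.
\item $\E\|\Delta_{j_t}\xi_t\|_\infty^2\le C(v_t+v_t^2)\log^2N$. Indeed, at each point $\Delta_{j_t}\xi_t$ is a sum of independent centred variables bounded by $Cv_t$, with total variance at most $Cv_t$. Being a trigonometric polynomial, its supremum is at most twice its maximum on a grid of $Cb_t\le CN^4$ points. Bernstein's inequality and a union bound give the claim.
\end{itemize}
Condition on $\xi_2,\dots,\xi_m$, apply the first bound with \eqref{eq:d2}, and then use independence:
\begin{equation}\label{eq:block}
\E|B_{\bj}(\Delta_{j_1}\xi_1,\dots,\Delta_{j_m}\xi_m)|^2\le(Cm\log N)^{2m}\,\frac{b_2}{N^2}\prod_{t=3}^m(v_t+v_t^2).
\end{equation}

Let $W=2^{D(1+\eta)n}$. Since $\eta\le4\beta/D$, we have $W\le N^4$. By \eqref{eq:cross}, $b_1\cdots b_t\le C^tW$, and hence $b_t\le CW^{1/t}$. In particular,
\[
b_2\le C\sqrt W,\qquad b_2v_3^2\le\frac{b_1b_2b_3}{N^2}\le\frac{CW}{N^2}\le C\sqrt W ,
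\]
so $b_2(v_3+v_3^2)\le C\sqrt W$ when $m\ge3$. Also $v_t\le C$ for $t\ge4$, and $v_t\le CN^{-1/2}$ for $t\ge8$. The right side of \eqref{eq:block} is therefore at most
\[
(Cm\log N)^{2m}\,N^{-\max(m-7,0)/2}\,\sqrt W/N^2 .
\]
There are at most $n^m$ tuples $\bj$, and $m,n\le C\log N$. By the triangle inequality in $L^2$, the terms $m\ge2$ of \eqref{eq:var} sum to at most
\[
\frac{\sqrt W}{N^2}\sum_{m=2}^d(C\log^6N)^mN^{-\max(m-7,0)/2}
\le C(\log N)^{42}\,\frac{\sqrt W}{N^2}\le CN^{-\frac{8\beta}{4\beta+D}+3\eta}.
\]
The last step uses $2^n\le N^{4/(4\beta+D)}$. Adding the square of \eqref{eq:bias} proves (i). \qed

\subsection{Proof of the RKHS Approximation (Lemma~\ref{lem:rkhs})}\label{app:rkhs}

Until the last line, constants do not depend on $\tau$. Each $\kappa_\omega\le1$ is nonincreasing in $\tau$, so $\sum_\omega\kappa_\omega\le\sum_\omega\kappa_\omega^{1/2}\le C$. Let $\Lambda=\log J$ and $\gamma\in[\Lambda,2\Lambda]$. Since $n\le2\Lambda$, Lemma~\ref{lem:poly}(ii) gives $|U(x)|\le J^C$ for every probability measure $x$.

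We first cancel the Gaussian factor in \eqref{eq:features}. Consider the expansion
\[
e^{\gamma\|\mu_x\|_H^2}=\sum_{i\ge0}\frac{\gamma^i}{i!}\sum_{\omega_1,\dots,\omega_i}\ \prod_{t=1}^i\kappa_{\omega_t}\,\tilde x(\omega_t)\,\tilde x(-\omega_t).
\]
Keep the terms with $\prod_t(\kappa_{\omega_t}/e)\ge J^{-B}$, and call their sum $P_\gamma(x)$. There are finitely many, and they have $i\le B\Lambda$. Every other term satisfies $1\le J^{-B/2}\prod_t(e/\kappa_{\omega_t})^{1/2}$. The discarded terms therefore sum to at most
\[
J^{-B/2}\exp\Big(\gamma\sum_\omega(e\kappa_\omega)^{1/2}\Big)\le J^{C-B/2}.
\]
So for a large constant $B$, the function
\[
f_\gamma(x)=\operatorname{Re}\big[U(x)P_\gamma(x)\big]\,e^{-\gamma\|\mu_x\|_H^2}
\]
is uniformly within $J^{-1-\beta/D}$ of $\operatorname{Re}U$.

By \eqref{eq:features}, the function $\tilde x^\nu e^{-\gamma\|\mu_x\|_H^2}$ lies in the complexified RKHS of $K_\gamma$, with norm at most
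\[
\big(|\nu|!/(2\gamma)^{|\nu|}\big)^{1/2}\prod_\omega\kappa_\omega^{-\nu_\omega/2}.
\]
The monomials of $UP_\gamma$ have degree at most $C\Lambda$, so the first factor is at most $J^C$. The second factor is multiplicative in the monomial. Weighted by it, the coefficients of $P_\gamma$ sum to
\[
\sum_{\text{kept terms}}\frac{\gamma^i}{i!}\le J^B\exp\Big(\gamma\sum_\omega\kappa_\omega\Big)\le J^C .
\]
Taking real parts does not increase the norm. With Lemma~\ref{lem:poly}(ii) and $2^{D(1+2\eta)n}\le J$, we obtain
\begin{equation}\label{eq:norm}
\|f_\gamma\|_{K_\gamma}\le2^\tau J^{\frac{\tau(1+\eta)}{D(1+2\eta)}+C\sqrt\tau}.
\end{equation}

In the Gaussian case take $f=f_\Lambda$. In the mixture case take $f=\Lambda^{-1}\int_\Lambda^{2\Lambda}f_\gamma\,\dd\gamma$. Since $w\ge J^{-C}$ on $[\Lambda,2\Lambda]$, the Cauchy--Schwarz inequality gives, for finitely many real $\alpha_i$ and probability measures $x_i$,
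\[
\Big|\sum_i\alpha_if(x_i)\Big|^2\le J^C\sup_{\gamma\in[\Lambda,2\Lambda]}\|f_\gamma\|_{K_\gamma}^2\sum_{i,j}\alpha_i\alpha_jK(x_i,x_j).
\]
In both cases, then, $f\in\cH$ and $\|f\|_{\cH}$ obeys \eqref{eq:norm} with a larger $C$. Finally,
\[
\lambda\|f\|_{\cH}^2\le4^\tau J^{-\frac{2\tau\eta}{D(1+2\eta)}+C\sqrt\tau}\le4^\tau J^{-2\beta/D}
\]
for all sufficiently large $\tau$. \qed

\subsection{Proof of the Lower Bound for All Methods (Theorem~\ref{thm:lower})}\label{app:lower}

A sum of three terms is at most three times the largest, so we treat the terms separately.

\emph{The terms in $l$.} Fix an integer $m\ge\max(2,2/\eps)$. For an integer $b\ge1$, choose $mb$ distinct nonzero frequencies $\omega_{t,i}$ ($t\le m$, $i\le b$), no two of them opposite, with $|\omega_{t,i}|\le Cb^{1/D}$. For $\mathbf i\in\{1,\dots,b\}^m$ put
\[
p_{\mathbf i}(u)=1+c\,b^{-\beta/D}\sum_{t=1}^m\cos(2\pi\omega_{t,i_t}\cdot u).
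\]
These densities lie in $\cP$ when $c$ is small. Let $p$ be uniformly distributed on them. For independent uniform signs $s=(s_{\mathbf i})$ define
\[
\psi_s(z)=\frac{c'}b\sum_{\mathbf i}s_{\mathbf i}\prod_{t=1}^mZ_{t,i_t}(z),\qquad
Z_{t,i}(z)=2\int z(u)\cos(2\pi\omega_{t,i}\cdot u)\,\dd u .
\]
Then $\psi_s(p_{\mathbf i})=\delta s_{\mathbf i}$, where $\delta=c'c^mb^{-1-m\beta/D}$.

For fixed unit vectors $v_1,\dots,v_m\in\R^b$, the sum $\sum_{\mathbf i}s_{\mathbf i}\prod_tv_{t,i_t}$ is sub-Gaussian with parameter one. The sphere has a $1/(2m)$-net of at most $(1+4m)^b$ points, and the norm of an $m$-linear form is at most twice its maximum over this net. By a union bound, with probability at least $9/10$ the form has norm at most $C\sqrt b$ on $\R^b$, and hence also on $\mathbb C^b$ with a larger $C$. Call such $s$ good.

The vectors $Z_t=(Z_{t,i})_{i\le b}$ satisfy $|Z_t(z)|\le\sqrt2\|z\|_2\le C$ on $\cU$, and $|Z_t(g)|\le2\sqrt b\,\|g\|_1$. So for small $c'$, every good $s$ gives a functional satisfying \eqref{eq:class}, and $\delta\le M/2$.

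For exact labels, take the least $b$ with $b^m\ge10l$. With probability at least $9/10$, the test index does not occur among the training indices. Its sign is then independent of everything the rule sees, so the error is at least $\delta$ with conditional probability at least $1/2$. Averaged over $s$, the probability that $s$ is good and the error is at least $\delta$ is thus at least $9/20-1/10>1/4$. Some good $s$ therefore has error at least $\delta$ with probability at least $1/4$. Here $\delta^2\ge cl^{-2\beta/D-2/m}$.

For noisy labels, let $y\in\{-M,M\}$ have conditional mean $\delta s_{\mathbf i}$. Flipping one sign changes the law of the training sample by a Kullback--Leibler divergence of at most $Clb^{-m}\delta^2$. Take the least $b$ with $b^m\ge C'l^{D/(2\beta+D)}$. For large $C'$, Pinsker's inequality bounds the total variation distance by $1/10$. The error is then at least $\delta$ with probability at least $9/20$, and we conclude as before. Now $\delta^2\ge cl^{-2\beta/(2\beta+D)-2/m}$.

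Neither argument changes if the densities are revealed.

\emph{The terms in $N$.} For a fixed $\cM$, the training sample is independent of the test pair. We let $p=1$ with probability $1/2$ and draw $p$ from an alternative otherwise. Suppose the two laws of the test bag are within $1/2$ in total variation, and $\psi$ differs from $\psi(1)$ by a fixed amount $2\delta$ under the alternative. Then every rule errs by at least $\delta$ with probability at least $1/4$.

For the term $N^{-1}$, take the alternative $1+cN^{-1/2}\cos(2\pi u_1)$ and $\psi(z)=c'\int z(u)\cos(2\pi u_1)\,\dd u$. The $\chi^2$ divergence between the two laws of the bag is at most $e^{c^2}-1$, and $\delta$ is of order $N^{-1/2}$.

For the other term, let $b=\lceil N^{2/(4\beta+D)}\rceil$. Take a smooth nonzero $g$ supported in $(0,1)^D$, with $\int g=0$ and $|g|\le1$. The alternative is
\[
1+c\,b^{-\beta}\sum_{i\in\{0,\dots,b-1\}^D}s_i\,g(bu-i)
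\]
with independent uniform signs, and it lies in $\cP$ for small $c$. With $s'$ an independent copy of $s$,
\[
1+\chi^2=\E\Big(1+c^2b^{-2\beta-D}\|g\|_2^2\sum_is_is_i'\Big)^N\le\exp\big(c^4N^2b^{-4\beta-D}/2\big)\le e^{c^4/2}.
\]
For $\psi(z)=c'\int z^2$, the gap $\delta$ is of order $b^{-2\beta}$, that is, of order $N^{-4\beta/(4\beta+D)}$. Both functionals satisfy \eqref{eq:class} for small $c'$, and both total variation distances are at most $1/2$ for small $c$. \qed

\subsection{Proof of the Lower Bound for Local Averages (Theorem~\ref{thm:local})}\label{app:local}

Let $m=\lceil\log_2l\rceil+3$. For $v,s\in\{-1,1\}^m$ put
\[
p_v(u)=1+c\,m^{-1-\beta}\sum_{j=1}^mv_j\cos(2\pi ju_1),\qquad
\psi_s(z)=\frac{c'}m\sum_{j=1}^ms_j\int z(u)\cos(2\pi ju_1)\,\dd u .
\]
For small $c$ and $c'$ these satisfy the assumptions, and $\psi_s(p_v)=c''m^{-2-\beta}\langle s,v\rangle$ with $c''=cc'/2$. Draw $s$ and the indices $v^0,\dots,v^l$ of the densities independently and uniformly. The error of the local average has modulus $c''m^{-2-\beta}|\langle s,\xi\rangle|$, where $\xi=v^0-\sum_i\alpha_iv^i$. The weights do not use the labels, so $\xi$ is independent of $s$.

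With probability at least $7/8$, no $v^i$ with $i\ge1$ equals $v^0$. Then $\langle v^0,v^i\rangle\le m-2$ for all these $i$, so $\langle v^0,\xi\rangle\ge2$. Some coordinate of $\xi$ therefore has modulus at least $2/m$. Given the other coordinates of $s$, at least one of the two values of the corresponding sign gives $|\langle s,\xi\rangle|\ge2/m$.

The error is thus at least $2c''m^{-3-\beta}$ with probability at least $7/16$. This holds on average over $s$, and hence for some fixed $s$. \qed

\end{document}
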